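# Higher-order minimax estimation of a constrained Poisson vector: boundary layers and logarithmic terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** – The mean of a vector of $p$ independent Poisson counts is known to lie in $mT$ and is estimated under information normalised loss. Johnstone and MacGibbon showed that the minimax risk is $p-\lambda(\Omega)/m+o(1/m)$, where $\lambda(\Omega)$ is the principal Dirichlet eigenvalue of the pre-image $\Omega\subset\mathbb R^{2p}$ of $T$ under the polydisc transform. For fixed $p$, and $\Omega$ bounded and connected with $C^\infty$ boundary, we determine the minimax risk up to an error $O(m^{-5/2})$. The expansion continues with terms of order $m^{-3/2}$, $m^{-2}\log m$, $m^{-2}$ and $m^{-5/2}\log m$. Their coefficients involve the eigenfunctions of $\Omega$ and of its parallel sets, and two universal constants defined by a variational problem on a half-line. The logarithmic terms come from Poisson skewness and are absent from the associated Gaussian problem. We construct estimators and priors that attain the expansion, and identify the correction of order $m^{-1/2}$ to the weak limit of the least favorable priors.

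*Key words:* Minimax risk, polydisc transform, boundary layer, Fisher information, principal eigenvalue, least favorable prior.

## 1. INTRODUCTION

We observe independent Poisson counts $X_1,\dots,X_p$ whose mean vector $\sigma$ belongs to $mT$, where $T\subset\mathbb R_+^p$ is bounded. The risk of an estimator and the minimax risk are

$$R(\delta,\sigma)=E_\sigma\sum_i\sigma_i^{-1}(\delta_i(X)-\sigma_i)^2,\qquad \rho(mT)=\inf_\delta\sup_{\sigma\in mT}R(\delta,\sigma).$$

Write points of $\mathbb R^{2p}$ as $\omega=(\omega_1,\dots,\omega_p)$ with $\omega_i\in\mathbb R^2$. The polydisc transform is $\tau_i=|\omega_i|^2$, and we put $\Omega=\tau^{-1}(T)$. Under a regularity condition on $\Omega$, Johnstone and MacGibbon (1993, Theorem 5), cited below as JM, proved that

$$\rho(mT)=p-\lambda(\Omega)m^{-1}+o(m^{-1}).\tag{1}$$

They also showed that the rescaled least favorable priors converge weakly to the image of $u^2d\omega$, where $u$ is the normalised principal eigenfunction. Their paper of 1992 contains the bound $\rho(mT)\ge p^2/(p+\lambda(\Omega)/m)$.

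Expansions such as (1) originate with Levit (1980, 1982), Berkhin and Levit (1980) and Bickel (1981). Korányi and MacGibbon (2002) treat order constraints, and MacGibbon (2010) studies the ratio of linear to nonlinear minimax risks for Poisson means. Numerical methods for bounded means are given by Gourdin, Jaumard and MacGibbon (1994) and Montiel Olea and Zubova (2026). Barletta and Dytso (2026) bound the support size of Gaussian least favorable priors. We know of no published continuation of (1).

Boundary layers occur in two related problems. Brosse and Dalalyan (2026) expand the Gaussian smoothing of a fixed density near the edge of its support. A recent study of the peak-constrained Poisson channel (arXiv:2612.15358) obtains a correction from the first variation of a boundary energy. Neither concerns minimax estimation risk.

This paper has three aims. Throughout, $p$ is fixed and $\Omega$ is bounded and connected with $C^\infty$ boundary.

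(1) To compute $\rho(mT)$ up to $O(m^{-5/2})$. For the simplex $\{\sum\tau_i<1\}$, with $j$ the first positive zero of the Bessel function $J_{p-1}$, the result is

$$\rho(mT)=p-\frac{j^2}{m}+\frac{\kappa j^2}{m^{3/2}}+\frac{j^2\log m}{2m^2}+\frac{C_p}{m^2}-\frac{\kappa j^2\log m}{m^{5/2}}+O(m^{-5/2}).\tag{2}$$

Here $\kappa>0$ is universal and $C_p$ is given in Corollary 3. The third term corresponds to an outward displacement of $\partial\Omega$. The main point is to find the terms after it, which that displacement does not explain.

(2) To construct estimators and priors of this accuracy, and to quantify the convergence of the exact least favorable priors.

(3) To find where the parallel between $p$ Poisson means and $2p$ Gaussian means ends. The two risk savings agree through order $m^{-3/2}$, and for the simplex, among other sets, they differ at order $m^{-2}\log m$.

Our smoothness assumption is stronger than that of JM. The two universal constants are characterised, but not evaluated in closed form.

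Section 2 collects geometric facts. Section 3 states the results and outlines the argument. Section 4 solves the half-line problem. Section 5 constructs the estimators and priors, and Section 6 contains the remaining proofs.

**Heuristics.** – The standard deviation of $\sqrt{X_i/m}$ is about $\varepsilon=(4m)^{-1/2}$. Within distance $O(\varepsilon)$ of $\partial\Omega$, the problem resembles that of a normal mean restricted to a half-line. There the square root of the least informative marginal density grows like $y+\kappa$, so the eigenfunction should vanish at distance $\kappa\varepsilon$ outside $\Omega$. Enlarging the domain is a device of Bickel and of Berkhin and Levit; here its size matters.

The Poisson unbiased risk estimate involves differences rather than derivatives. At distance $s$ from the boundary, the discrepancy acts as a potential of size $m^{-1}s^{-3}$. Since $u^2$ vanishes only like $s^2$, its average contains $m^{-1}\int_\varepsilon ds/s$. This is the source of the logarithm. The proofs do not rely on this description.

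**Notation.** – We put $h=1/m=4\varepsilon^2$ and $\partial_i=\partial/\partial\tau_i$. The operators $\nabla$, $\operatorname{div}$, $\Delta$ act in $\omega$, and $dS$ is surface measure in $\mathbb R^{2p}$. The standard normal density is $\phi$, and $e_i$ is a coordinate vector. Constants $C,K$ may change from line to line and never depend on $m$. The symbol $O(\varepsilon^\infty)$ means $O(\varepsilon^n)$ for every $n$.

**Definitions.** – We call $T$ *smooth* if $\Omega$ is a bounded connected open set with $C^\infty$ boundary. Such a $T$ may meet the faces $\{\tau_i=0\}$. As in JM, risks on these faces are defined by continuity. By Fatou's lemma, the maximum risks over $mT$ and $m\bar T$ agree.

For a prior $F$ on $\bar T$, put $r(\delta,F)=\int R(\delta,m\tau)F(d\tau)$. The prior is *least favorable* if $r(\delta,F)\ge\rho(mT)$ for every $\delta$ of finite maximum risk.

## 2. SMOOTHNESS OF BOUNDARIES AND EIGENFUNCTIONS

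We identify functions of $\tau$ with functions of $\omega$ invariant under $O(2)^p$. By Whitney's (1943) theorem on even functions, a smooth invariant function is smooth in $\tau$ up to the faces. Its $\tau$-derivatives of order $k$ are controlled by its $\omega$-derivatives of order at most $2k$. We have

$$\nabla f=(2\,\partial_if\,\omega_i)_i,\qquad \operatorname{div}(c_i\omega_i)_i=2\sum_i\partial_i(\tau_ic_i).\tag{3}$$

Fix a small $s_0>0$ and a smooth invariant function $s$ with the following properties. It equals the signed distance to $\partial\Omega$, positive inside, near the *collar* of points within distance $s_0$ of $\partial\Omega$. Elsewhere it has the sign of that distance and $|s|>s_0$. It is constant near infinity. Write $s_i=\partial_is$ and $s_{ij}=\partial_i\partial_js$, and define

$$\alpha=2\sum_i\tau_is_{ii},\qquad \gamma=8\sum_i\tau_is_i^3 .$$

In the collar $|\nabla s|=1$. This identity and its derivative give

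$$4\sum_i\tau_is_i^2=1,\qquad \sum_{i,j}\tau_i\tau_js_is_js_{ij}=-\gamma/16 .\tag{4}$$

By (3), moving a distance $t$ along the inward normal multiplies $\tau_i$ by $(1+2ts_i)^2$.

For small $|t|$, let $\lambda(t)$ and $u_t>0$ be the principal Dirichlet eigenvalue and $L^2$-normalised eigenfunction of the parallel set $\Omega^t=\{s>-t\}$. Thus $\lambda(0)=\lambda(\Omega)$ and $u_0=u$.

**LEMMA 1.** – *The function $\lambda(t)$ is smooth, with $\lambda'(t)=-\int_{\partial\Omega^t}|\nabla u_t|^2dS$. Moreover $u_t=(s+t)A_t$ on $\Omega^t$, where $A_t$ can be taken positive, invariant, jointly smooth in $(t,\omega)$ on all of $\mathbb R^{2p}$, and constant outside a fixed ball.*

*Proof.* – A simple eigenvalue and its eigenfunction depend smoothly on a smooth deformation of the domain, and the formula for $\lambda'$ is Hadamard's; see Henry (2005). Simplicity makes $u_t$ invariant. Elliptic regularity and Hopf's lemma make $u_t/(s+t)$ smooth and positive up to the boundary. Extend its logarithm smoothly and average over $O(2)^p$. ∎

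For positive $f$, put $q(f)=\sum_i\{(\partial_i\log f)^2-\tau_i\partial_i^3\log f\}$. The geometric coefficients of the expansion are

$$G(t)=\int_{\partial\Omega^t}\gamma|\nabla u_t|^2dS,\qquad B=\int_{\partial\Omega}\alpha|\nabla u|^2dS,$$

$$Q=\lim_{t\downarrow0}\Big\{\int_{s>t}u^2q(u^2)\,d\omega+\tfrac12G(0)\log(1/t)\Big\}.$$

The limit exists because $u^2q(u^2)=-\gamma A_0^2/(2s)+O(1)$. None of these quantities depends on the choice of $s$ outside the collar.

## 3. MAIN RESULTS AND OUTLINE OF PROOFS

For a nonzero measure $\mu$ on $[0,\infty)$ with finite convolution $g=\mu*\phi$, write

$$v=\sqrt g,\qquad \psi=g'/g,\qquad W=v''/v=(2\psi'+\psi^2)/4,$$

$$\mathcal E(\mu)=\int_{\mathbb R}(v'-1_{\{y>0\}})^2dy-2v(0).\tag{5}$$

Theorem 5 shows that $\mathcal E$ has a unique minimiser. In terms of that minimiser, the universal constants are

$$\kappa=-\mathcal E(\mu)>0,\qquad \kappa_1=\log4+\tfrac12\beta_0+\tfrac16\int gW'''\,dy,$$

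where $\beta_0=\lim_{R\to\infty}\big(\int_{-\infty}^Rg\psi''dy-4\log R\big)$. Put $t_m=\kappa\varepsilon=\kappa/(2\sqrt m)$.

**THEOREM 2.** – *Let $T$ be smooth and let $m\to\infty$.*

(i) *The minimax risk satisfies*

$$\rho(mT)=p-\frac{\lambda(t_m)}{m}-\frac{G(t_m)}{4}\,\frac{\log m}{m^2}+\frac{4Q-B-\kappa_1G(0)}{4m^2}+O(m^{-5/2}).\tag{6}$$

(ii) *The estimator (14), with $\eta=0$ and $M$ a sufficiently large constant, has maximum risk $\rho(mT)+O(m^{-5/2})$.*

(iii) *If $F_m$ is least favorable, then for every smooth function $f_*$ on $\mathbb R_+^p$,*

$$\int f_*\,dF_m=\int_{\Omega^{t_m}}f_*\,u_{t_m}^2\,d\omega+O(m^{-3/4}).$$

Since $\lambda$ and $G$ are smooth, (6) is equivalent to

$$\begin{aligned}\rho(mT)=p&-\frac{\lambda(\Omega)}m+\frac{\kappa}{2m^{3/2}}\int_{\partial\Omega}|\nabla u|^2dS-\frac{G(0)\log m}{4m^2}\\&+\frac{8Q-2B-2\kappa_1G(0)-\kappa^2\lambda''(0)}{8m^2}-\frac{\kappa G'(0)\log m}{8m^{5/2}}+O(m^{-5/2}).\end{aligned}$$

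Call $T$ *decreasing* if $\tau\in T$ and $0\le\tau'\le\tau$ coordinatewise imply $\tau'\in T$.

**COROLLARY 3.** – *If $T$ is smooth and decreasing, the coefficient of $m^{-2}\log m$ is strictly positive. For the simplex, (2) holds with $C_p=Q+j^2(2\kappa_1-1-3\kappa^2)/4$, and*

$$\int\sum_i\tau_i\,dF_m=(1+\kappa m^{-1/2})\int_\Omega|\omega|^2u^2d\omega+O(m^{-3/4}).$$

*Proof.* – For decreasing $T$ we have $\tau_is_i\le0$ on $\partial\Omega$, so (4) gives $\gamma<0$ there. For the simplex, $\Omega$ is the unit ball. In the collar $s=1-|\omega|$, $\gamma=-1/|\omega|$ and $\alpha=1/(2|\omega|)$. Hence $\lambda(t)=j^2(1+t)^{-2}$, $G(t)=-2j^2(1+t)^{-4}$ and $B=j^2$. The last formula follows from part (iii) by scaling. ∎

In particular, the rate $m^{-1/2}$ for the weak convergence of $F_m$ cannot be improved in general.

For comparison, let $\rho_N(m)$ be the minimax quadratic risk for the mean of $N_{2p}(\vartheta,I)$ under the constraint $\vartheta\in2\sqrt m\,\Omega$.

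**THEOREM 4.** – *For smooth $T$,*

$$\rho_N(m)=2p-\frac{\lambda(t_m)}m-\frac1{8m^2}\int_{\partial\Omega}\Delta s\,|\nabla u|^2dS+O(m^{-5/2}).$$

*Consequently $\{\rho(mT)-p\}-\{\rho_N(m)-2p\}=-\frac14G(0)m^{-2}\log m+O(m^{-2})$.*

*Outline of the proof of Theorem 2.* – We multiply the half-line profile $v$ by $A_{t_m}$ to obtain an approximate square root $U$ of the least favorable marginal density. The estimator built from $U$ has a residual $\Xi$ in its unbiased risk estimate. Solving a divergence equation replaces $\Xi$ by its average $\langle\Xi\rangle$ under $U^2$. After a further small correction,

$$m\{R(\delta,m\tau)-p\}\le-\lambda(t_m)+\langle\Xi\rangle+O(\varepsilon^3)\qquad(\tau\in\bar T).$$

For the reverse inequality, we place the half-line minimiser along the normals to $\partial\Omega$. We show that our estimator is Bayes for this prior up to $O(h\varepsilon^3)$. It then remains to compute $\langle\Xi\rangle$.

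## 4. FISHER INFORMATION ON A HALF-LINE

The functional (5) is a renormalised Fisher information, since

$$\mathcal E(\mu)=\lim_{R\to\infty}\Big\{\int_{-\infty}^R\frac{g'^2}{4g}\,dy-2\sqrt{g(R)}+R\Big\}.\tag{7}$$

Put $w=W*\phi$. For a possibly signed measure $\nu$, let $\nu_y$ denote $\phi(y-\theta)\nu(d\theta)$ normalised to total mass one. The mean of $\mu_y$ is $y+\psi(y)$.

**THEOREM 5.** – *The functional $\mathcal E$ has a unique minimiser $\mu$, and $\kappa=-\mathcal E(\mu)$ is positive. Moreover:*

(i) *$\mu([y,y+1])\le C(1+y)^2$ for $y\ge0$. On $y\le0$, the function $y+\psi(y)$ is nonnegative and is bounded together with all its derivatives.*

(ii) *$w\le0$ on $[0,\infty)$, with equality on the support of $\mu$.*

(iii) *As $y\to\infty$, the function $v(y)-y-\kappa$ and all its derivatives are $O(y^{-\infty})$.*

Part (ii) is the usual variational condition for minimum Fisher information (Huber, 1981, Chapter 4). Part (iii) is proved by iterating a local energy inequality, in the manner of Caccioppoli. For this we need to commute a cutoff with Gaussian smoothing.

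**LEMMA 6.** – *Let $\nu$ be a signed measure of polynomial growth and $H=\nu*\phi$. Suppose $|\chi^{(k)}|\le C_ka^{-k}$ for all $k$, with $a\ge1$. There are absolute constants $c_{kl}$ such that, for $j\ge0$ and $n\ge1$,*

$$(\chi\nu^{(j)})*\phi=\chi H^{(j)}+\sum_{k=1}^{n-1}\chi^{(k)}\sum_{l=0}^kc_{kl}H^{(j+l)}+O\Big(a^{-n}\!\int(1+|\theta-y|)^{n+j}\phi(y-\theta)\,|\nu|(d\theta)\Big).$$

*Proof.* – Expand $\chi(\theta)$ about $y$, and note that $t^k\phi(t)$ is a linear combination of $\phi,\dots,\phi^{(k)}$. Each $\theta$-derivative of the Taylor remainder is $O(a^{-n}(1+|\theta-y|)^n)$. Integrate the remainder by parts $j$ times. ∎

*Proof of Theorem 5.* – **Existence.** For $\mu=\theta^2d\theta$ on $[0,\infty)$, we have $v(y)^2=E(y+N)_+^2$ with $N$ standard normal. Thus $0<v'<1$ and $v(y)-y\to0$. It follows that $\int|v'-1_{\{y>0\}}|=2v(0)$, so $\mathcal E<0$.

For any $\mu$ we have $\psi(y)\ge-y$. Hence $v$ increases on $(-\infty,0]$ and $v\le2v'$ on $[-2,-1]$, which gives $v(0)\le4\|v'\|_{L^2(-\infty,0)}$. So $v(0)$ and $\|v'-1_{\{y>0\}}\|_2$ are bounded on $\{\mathcal E\le0\}$. On this set, for $y\ge0$,

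$$|v(y)-y|\le C(1+\sqrt y),\qquad \mu([y,y+1])\le g(y)/\phi(1)\le C(1+y)^2.\tag{8}$$

A minimising sequence therefore has a vaguely convergent subsequence along which $g$ and $g'$ converge locally uniformly. The limit is nonzero by (8), and it minimises $\mathcal E$ by Fatou's lemma. Let $\mu$ now be any minimiser.

**Bounds.** For $y\le0$, the law $\mu_y$ is stochastically smaller than its value at $y=0$. Its cumulants, which are $y+\psi(y)$ and its derivatives, are therefore bounded. This proves (i). For $y\ge0$, (8) gives $g\asymp(1+y)^2$ and $|g^{(j)}|\le C_jg$. Thus $\psi$ and its derivatives are bounded there, and $|v^{(j)}|\le C_j(1+y)$.

**First variation.** Let $\nu$ be a unit mass at a point of $[0,\infty)$, or minus the restriction of $\mu$ to a bounded set. Put $k=\nu*\phi$, and use a subscript $t$ for quantities attached to $\mu+t\nu$, $0\le t\le\frac12$. By (7),

$$\mathcal E(\mu+t\nu)-\mathcal E(\mu)=\int(v_t'^2-v'^2).$$

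Since $|\psi_t|\le C(1+|y|)$ and $k$ has Gaussian tails, dominated convergence gives

$$0\le\tfrac14\int(2\psi k'-\psi^2k)=-\int Wk=-\int w\,d\nu .$$

The two choices of $\nu$, with the continuity of $w$, prove (ii).

**Decay.** Let $\mathrm P(\beta)$ be the assertion that $\|v^{(j)}\|_{L^2(R,2R)}=O(R^{-\beta})$ for every $j\ge2$. All these norms are $O(R^{3/2})$. Interpolating between $v'-1\in L^2(0,\infty)$ and a derivative of high order gives $\mathrm P(\beta)$ for every $\beta<0$. By Sobolev's inequality, $v^{(j)}(y)=O(y^{1/10})$ for all $j\ge1$.

For large $R$, let $a=R^{1/3}$ and $I=[R-a,R+a]$. Take a cutoff $0\le\chi\le1$ on scale $a$, supported in $I$ and equal to one on its middle half. Let $v_*$ be the tangent line to $v$ at $R$. The signed measure $\mu_*=(v_*^2-v_*'^2)d\theta$ on $\mathbb R$ satisfies $\mu_**\phi=v_*^2$.

By (ii), $\Psi=\chi w$ is nonpositive and vanishes on the support of $\mu$, so $\Psi''\le0$ there. Since $v_*\asymp R$ on $I$ and $v_*'=O(R^{1/10})$,

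$$\int(\Psi''-\Psi/R)\,d\mu\le0\le\int\Psi\,\{2v_*'^2-(v_*^2-v_*'^2)/R\}\,d\theta=\int(\Psi''-\Psi/R)\,d\mu_* .$$

With $\nu=\mu-\mu_*$, this says that

$$\int W\{(\chi\nu'')*\phi-R^{-1}(\chi\nu)*\phi\}\,dy\le0.\tag{9}$$

Fix $n$ and put $S=\sum_{j=2}^{n+2}\|v^{(j)}\|$, with norms taken in $L^2(I)$. Then $\|W\|\le CS/R$, $\|v'-v_*'\|\le CaS$ and $\|v-v_*\|\le Ca^2S$. Leibniz' rule applied to $H=\nu*\phi=(v+v_*)(v-v_*)$ gives

$$\|H\|+\|H'\|\le CRa^2S,\qquad \|H^{(j)}\|\le CRS\quad(2\le j\le n+2).$$

Also $WH''=2v''^2+2W(v'^2-v_*'^2)$, and the last term has $L^1(I)$ norm at most $CR^{-9/10}aS^2\le CS^2/a$.

Apply Lemma 6 in (9) for $|y-R|\le2a$. The remaining values of $y$ contribute $O(R^{-\infty})$. Since $a^2/R=1/a$, we obtain

$$\int\chi v''^2\le CS^2/a+CR^4a^{-n}.$$

Sum this over intervals of bounded overlap whose middle halves cover $[R,2R]$, and take $n$ large. Then $\mathrm P(\beta)$ implies $\|v''\|_{L^2(R,2R)}=O(R^{-\beta-1/6})$. Interpolation with high derivatives gives $\mathrm P(\beta+1/7)$. Hence $\mathrm P(\beta)$ holds for every $\beta$. As $v'-1\in L^2(0,\infty)$, part (iii) follows with some constant $\kappa'$ in place of $\kappa$.

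**Value and uniqueness.** By (ii), $\int vv''=\int gW=\int w\,d\mu=0$. Therefore $\int_{-\infty}^Rv'^2=R+\kappa'+o(1)$, and (7) gives $\mathcal E(\mu)=-\kappa'$. So $\kappa'=\kappa$.

Each term in (7) is convex in $g$. The midpoint of two minimisers would have smaller energy unless their functions $\psi$ agreed. Their functions $g$ are thus proportional, hence equal by (iii), and $g$ determines $\mu$. ∎

From now on $\mu,g,v,\psi,W,w$ refer to the minimiser. By (iii), $W$, $w$ and $\psi-2/(y+\kappa)$ decrease rapidly at $+\infty$, with all their derivatives. In particular $\beta_0$ and $\kappa_1$ are finite. We shall also use

$$\int gW'=-2\int v'v''=-1.\tag{10}$$

## 5. RISK FUNCTIONS AND BAYES RISKS

We work on $\mathcal R=\{s\ge-s_0\}$, with $y=s/\varepsilon$ and $A=A_{t_m}$. Define

$$U=\varepsilon A\,v(y),\qquad \Lambda=\log U^2,\qquad \langle f\rangle=\int_{\mathcal R}fU^2d\omega\Big/\int_{\mathcal R}U^2d\omega .$$

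Since $g-(y+\kappa)_+^2$ is integrable, for fixed smooth $f$ we have

$$\int_{\mathcal R}fU^2d\omega=\int_{\Omega^{t_m}}fu_{t_m}^2d\omega+O(\varepsilon^3).\tag{11}$$

Let $\ell(y)$ be smooth and positive, equal to $1$ for $y\le0$ and to $y$ for $y\ge2$. Put $d=\varepsilon\ell(y)$, so that $d\asymp\varepsilon+s_+$. The notation $f\preceq f'$ means $|f|\le C(1+y_-)^Kf'$, where $y_-=\max(-y,0)$.

Let $S_k$ consist of the functions $f(\tau,s(\tau)/\varepsilon)$, possibly depending on $\varepsilon$, for which

$$\partial_\tau^{\mathbf j}\partial_y^nf(\tau,y)\preceq\ell(y)^{-k-n}\qquad\text{for all }\mathbf j,n,$$

on the range $|y|\le C/\varepsilon$. Then $S_kS_l\subset S_{k+l}$, $\varepsilon S_k\subset S_{k+1}$ and $\partial_iS_k\subset\varepsilon^{-1}S_{k+1}$. Theorem 5 gives $\psi\in S_1$ and $W\in S_k$ for every $k$. Hence

$$\partial_i\Lambda=2\,\partial_i\log A+\varepsilon^{-1}s_i\psi(y)\in\varepsilon^{-1}S_1 ,$$

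and the residual

$$\Xi=\varepsilon^{-1}\{\alpha W'(y)-\tfrac\gamma6W'''(y)\}+h\,q(U^2)\tag{12}$$

belongs to $\varepsilon^{-1}S_3$. The first lemma lets us replace such a function by its average.

**LEMMA 7.** – *Let $f\in S_k$ with $0\le k<3$. There are smooth functions $c_1,\dots,c_p$ on $\mathcal R$ such that*

$$2\sum_i\partial_i(\tau_iU^2c_i)=U^2(\langle f\rangle-f),\qquad \partial^{\mathbf j}c_i\preceq\ell^{-k}d^{\,1-|\mathbf j|}.$$

*The constants depend on $f$ only through its bounds in $S_k$.*

For a parameter $\tau\in\bar T$, put $\theta=s(\tau)/\varepsilon\ge0$, $Z=hX$ and $Y=s(Z)/\varepsilon$. Expectations are taken under $\sigma=m\tau$.

**LEMMA 8.** – *Uniformly in $\tau\in\bar T$, for fixed $k,K\ge0$,*

$$E(1+Y_-)^K\ell(Y)^{-k}\asymp\ell(\theta)^{-k}.$$

*Furthermore $\widetilde W=W(y)-\varepsilon\{\alpha W'(y)-\frac\gamma6W'''(y)\}$ satisfies*

$$E\widetilde W(Z)=w(\theta)+O(\varepsilon^2\ell(\theta)^{-4}).$$

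We now define the estimators. Fix a smooth compactly supported $f_*$, and let $0\le M\le1/\varepsilon$ and $|\eta|\le1$. Put

$$f=\Xi+M\ell^{-7/2}+\eta f_* .$$

Apply Lemma 7 to $\varepsilon(\Xi+M\ell^{-7/2})\in S_{11/4}$ and to $f_*\in S_0$, and combine the results linearly. This gives a solution $c$ of the divergence equation for $f$, with

$$\partial^{\mathbf j}c_i\preceq(\ell^{-7/4}+|\eta|)\,d^{-|\mathbf j|}\tag{13}$$

uniformly in $M$ and $\eta$. Set $b_i=\partial_i\Lambda+c_i$ on $\mathcal R$ and $b_i=0$ elsewhere. The estimator is

$$\delta_i(x)=x_i\{1+h\,b_i(h(x-e_i))\},\qquad \delta_i(x)=0\ \text{ if }x_i=0.\tag{14}$$

**PROPOSITION 9.** – *Uniformly in $\tau\in\bar T$, $M$ and $\eta$,*

$$m\{R(\delta,m\tau)-p\}=-\lambda(t_m)+\langle f\rangle+\varepsilon^{-2}w(\theta)-M\,E\ell(Y)^{-7/2}-\eta f_*(\tau)+O(\ell(\theta)^{-7/2}+\eta^2).$$

Next we define the prior. Let $L=\varepsilon^{-1/10}$, and let $\mu^\circ(d\theta)=\{(\theta+\kappa)^2-1\}d\theta$ on $\mathbb R$, so that $\mu^\circ*\phi=(y+\kappa)^2$. Take a smooth $0\le\chi\le1$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then

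$$\tilde\mu=\chi(\theta/L)\,\mu+(1-\chi(\theta/L))\,\mu^\circ$$

is a positive measure on $[0,\infty)$.

In the collar write $\omega=\omega^0+\varepsilon\theta\nabla s(\omega^0)$ with $\omega^0\in\partial\Omega$, so that $d\omega=\varepsilon J\,dS(\omega^0)\,d\theta$ for a smooth Jacobian $J$. Consider the measure on $\bar\Omega$ given by

$$\varepsilon^3A^2J\,dS\,\tilde\mu(d\theta)\ \text{ in the collar},\qquad f^\circ d\omega\ \text{ on }\{s\ge2L\varepsilon\},$$

where $f^\circ=A^2\{(s+t_m)^2-\varepsilon^2\}$. The two descriptions agree where both apply, and the total mass tends to one. Let $F$ be its normalised image on $\bar T$. Theorem 5 gives

$$\int\ell(\theta)^{-7/2}dF=O(\varepsilon^3),\qquad \int w(\theta)\,dF=O(\varepsilon^\infty).\tag{15}$$

For the second estimate, note that $w$ vanishes on the support of $\mu$ and is $O(\varepsilon^\infty)$ for $\theta\ge L$.

**PROPOSITION 10.** – *Let $\delta$ be (14) with $M=\eta=0$. Every estimator $\delta'$ of finite maximum risk satisfies $r(\delta',F)\ge r(\delta,F)-Ch\varepsilon^3$.*

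**LEMMA 11.** – *As $m\to\infty$,*

$$\langle\Xi\rangle=\varepsilon^2\{4Q-B-\kappa_1G(0)-G(t_m)\log m\}+O(\varepsilon^3).$$

## 6. PROOFS

*Proof of Lemma 7.* – Since $k<3$, we have $\langle f\rangle=O(\varepsilon^k)$. This constant belongs to $S_k$, so we may assume $\langle f\rangle=0$.

For $\tau$ in the collar, let $P$ be the point at level $s=\varepsilon y'$ on the normal through $\tau$. Let $J_1$ be the ratio of the area elements of the level sets at $P$ and at $\tau$. Both are smooth functions of $(\tau,\varepsilon y')$. Hence

$$f_1(\tau,y')=f(P,y')A(P)^2J_1/A(\tau)^2$$

satisfies the bounds defining $S_k$. Put

$$\Phi(\tau,y)=-\varepsilon\int_{-s_0/\varepsilon}^y\frac{g(y')}{g(y)}f_1(\tau,y')\,dy'.$$

In normal coordinates one checks that $\operatorname{div}(U^2\Phi\nabla s)=-fU^2$. Also $\Phi=0$ on $\{s=-s_0\}$.

For $y'\le y\le0$, the inequality $\psi(y)\ge-y$ gives $g(y')/g(y)\le e^{-(y-y')^2/2}$. For $y\ge0$ we have $g\asymp\ell^2$. Thus $\Phi$ and its $\tau$-derivatives at fixed $y$ are $\preceq\varepsilon\ell^{1-k}$. The equation $\partial_y\Phi=-\varepsilon f_1-\psi\Phi$ then shows that $\Phi\in\varepsilon S_{k-1}$.

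Let $\chi_1(s)$ be a fixed cutoff, equal to $1$ for $s\le s_0/2$ and to $0$ for $s\ge s_0$. The function

$$f_2=-fU^2-\operatorname{div}(\chi_1U^2\Phi\nabla s)$$

is supported in $\{s\ge s_0/2\}$, has integral zero, and is $O(\varepsilon^k)$ with all its derivatives.

We use Bogovskii's theorem (Galdi, 2011, Section III.3). On a bounded connected Lipschitz domain, every $f_2\in C_0^\infty$ of integral zero equals $\operatorname{div}V$ for a field $V\in C_0^\infty$ with $\|V\|_{H^{n+1}}\le C_n\|f_2\|_{H^n}$ for all $n$. Apply this on $\{s>s_0/4\}$ and average $V$ over $O(2)^p$.

The $i$-th component of the averaged field is parallel to $\omega_i$. Its inner product with $\omega_i$ is a smooth function of $\tau$ vanishing on $\{\tau_i=0\}$. So $V=(\beta_i(\tau)\omega_i)_i$, with $\beta_i$ and all its derivatives $O(\varepsilon^k)$. By (3), the functions $c_i=2\chi_1\Phi s_i+U^{-2}\beta_i$ have the required properties. ∎

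*Proof of Lemma 8.* – The vector $\xi=(Z-\tau)/\varepsilon$ has uniformly bounded moments of all orders, and $|Y-\theta|\le C|\xi|$. For $\theta\ge0$, the ratio $\ell(\theta+t)/\ell(\theta)$ and its reciprocal are at most $C(1+|t|)$. This proves the first assertion. It also gives

$$|W^{(n)}(\theta+t)|\le C_n\ell(\theta)^{-4}(1+|t|)^6.\tag{16}$$

If $\tau$ is outside the collar, both $E\widetilde W(Z)$ and $w(\theta)$ are $O(\varepsilon^\infty)$. So let $\tau$ be in the collar.

We use Lindeberg's interpolation. Let $\xi(t)$ be the compensated Poisson process with $\xi(1)=\xi$; its $i$-th coordinate has jumps $4\varepsilon$ at rate $m\tau_i$. Let $\xi^*(t)$ be an independent Brownian motion with the same covariance $t\operatorname{diag}(4\tau_i)$. Suppose the derivatives of $H$ up to order seven are bounded by $\|H\|(1+|\xi|)^K$. Comparing generators gives

$$\frac d{dt}EH(\xi(t)+\xi^*(1-t))=\frac{8\varepsilon}3\sum_i\tau_iE\,\partial_i^3H(\xi(t)+\xi^*(1-t))+O(\varepsilon^2\|H\|).$$

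Apply the same identity to $\partial_i^3H$ and integrate. With $\xi^*=\xi^*(1)$, we get

$$EH(\xi)=EH(\xi^*)+\frac{8\varepsilon}3\sum_i\tau_iE\,\partial_i^3H(\xi^*)+O(\varepsilon^2\|H\|).\tag{17}$$

Put $Y_0=\theta+\sum s_i\xi_i$. By Taylor's formula and (16),

$$EW(Y)=E\Big\{W(Y_0)+\frac\varepsilon2\sum_{i,j}s_{ij}\xi_i\xi_jW'(Y_0)\Big\}+O(\varepsilon^2\ell(\theta)^{-4}).$$

When $\xi$ is replaced by $\xi^*$, (4) shows that $Y_0$ is $N(\theta,1)$. Gaussian integration by parts then gives

$$E\,\xi_i^*\xi_j^*W'(Y_0)=4\tau_i1_{\{i=j\}}w'(\theta)+16\tau_i\tau_js_is_jw'''(\theta).$$

Using (17) and (4), we find

$$EW(Y)=w(\theta)+\varepsilon\{\alpha w'(\theta)+(\tfrac13-\tfrac12)\gamma w'''(\theta)\}+O(\varepsilon^2\ell(\theta)^{-4}).$$

The same argument to lower order shows that the expectation of $(\alpha W'-\gamma W'''/6)(Z)$ is $\alpha w'-\gamma w'''/6+O(\varepsilon\ell(\theta)^{-4})$. Subtracting proves the lemma. ∎

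*Proof of Proposition 9.* – The Poisson identity $E\,X_iH(X-e_i)=\sigma_iEH(X)$ (Hudson, 1978) gives $m\{R(\delta,m\tau)-p\}=E\,\mathbf D(Z)$, where

$$\mathbf D(z)=\sum_i\Big\{2b_i(z)+2z_i\frac{b_i(z)-b_i(z-he_i)}h+(z_i+h)b_i(z)^2\Big\}.$$

The function $\mathbf D$ is bounded by a power of $m$, and the event $s(Z)<-s_0/2$ has probability $O(\varepsilon^\infty)$. We may therefore suppose $s(z)\ge-s_0/2$.

Since $\partial^{\mathbf j}b_i\preceq d^{-1-|\mathbf j|}$, Taylor's formula gives

$$\mathbf D=\sum_i\{2\partial_i(z_ib_i)+z_ib_i^2\}+h\sum_i\{b_i^2-z_i\partial_i^2b_i\}+\mathrm{err},\qquad \mathrm{err}\preceq h^2d^{-4}\asymp\ell^{-4}.\tag{18}$$

By (3) and the equation for $c$, the first sum is exactly

$$\Delta U/U+\langle f\rangle-f+\sum_iz_ic_i^2 .$$

By (13), $\sum z_ic_i^2\preceq\ell^{-7/2}+\eta^2$. The second term of (18) differs from $hq(U^2)$ by an amount $\preceq\ell^{-2}(\ell^{-7/4}+|\eta|)$, which satisfies the same bound.

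Put $A'=\Delta A/A+\lambda(t_m)$ and $A''=2\nabla A\cdot\nabla s/A+\Delta s$. Then

$$\Delta U/U=-\lambda(t_m)+\varepsilon^{-2}W|\nabla s|^2+A'+\varepsilon^{-1}A''\psi/2 .$$

On $\Omega^{t_m}$ the eigenvalue equation says that $A''=-(s+t_m)A'$. There the last two terms equal $A'\{1-(y+\kappa)\psi/2\}$, which is $\preceq\ell^{-4}$. For $y<-\kappa$, smoothness gives $A''=O(\varepsilon|y+\kappa|)$, so the same bound holds. Finally, $|\nabla s|=1$ in the collar, and $W(y)=O(\varepsilon^\infty)$ in the rest of $\mathcal R$.

Combining these facts with (12), we obtain

$$\mathbf D+\lambda(t_m)-\langle f\rangle-\varepsilon^{-2}\widetilde W+M\ell^{-7/2}+\eta f_*\preceq\ell^{-7/2}+\eta^2 .$$

Take expectations and apply Lemma 8. Note that $Ef_*(Z)=f_*(\tau)+O(h)$, and that $|\eta|h\le\eta^2+C\ell(\theta)^{-4}$. ∎

*Proof of Proposition 10.* – **Reduction to posterior means.** We may assume that $\delta_i'(x)=0$ whenever $x_i=0$. Indeed, if $\bar T$ misses the face $\{\tau_i=0\}$, imposing this raises the risk by at most $\sigma_ie^{-\sigma_i}=O(\varepsilon^\infty)$.

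If $\bar T$ meets the face, then so does $T$: by invariance, the normal at a boundary point with $\omega_i=0$ lies in that subspace. Hence $T$ contains a point at which only the $i$-th coordinate vanishes. Boundedness of the risk near this point forces the assumption.

For such estimators,

$$R(\delta',\sigma)=\sum_iE\,\frac{(\delta_i'(X+e_i)-\sigma_i)^2}{X_i+1}+\sum_i\sigma_ie^{-\sigma_i}.$$

Put $z=hx$, $\bar z_i=z_i+h$ and $y=s(z)/\varepsilon$. Define $b_i^F$ by $E_F[\tau_i\mid x]=\bar z_i(1+hb_i^F)$. Completing the square gives

$$r(\delta,F)-r(\delta',F)\le h\sum_iE_F\,\bar z_i\,(b_i(z)-b_i^F)^2,\tag{19}$$

where $E_F$ refers to the joint law of $(\tau,X)$.

We shall prove that, outside a set of $x$ of probability $O(\varepsilon^\infty)$,

$$\sqrt{\bar z_i}\,\{b_i^F-\partial_i\Lambda(z)\}\preceq\ell(y)^{-2}.\tag{20}$$

The exceptional set contributes $O(\varepsilon^\infty)$ to (19), because $\bar z_i(b_i^F)^2\le Cm^3(1+\bar z_i)$ and $b$ is bounded by a power of $m$. By (13), (20), Lemma 8 and (15), the right side of (19) is then at most

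$$Ch\int\ell(\theta)^{-7/2}dF+O(\varepsilon^\infty)=O(h\varepsilon^3).$$

**Localisation.** Define

$$\zeta_i=\frac{\tau_i-\bar z_i}{\varepsilon\sqrt{\bar z_i}},\qquad \mathcal N_x=\{\tau:\max_i|\zeta_i|\le L\}.$$

Then $E_F[\zeta_i\mid x]=4\varepsilon\sqrt{\bar z_i}\,b_i^F$.

The measure $d\omega$ projects to a multiple of $d\tau$. The posterior for this flat prior is the law of a vector $\Gamma$ with independent coordinates $\Gamma_i\sim h\cdot\mathrm{Gamma}(x_i+1)$. Under it, $\zeta$ has mean zero and uniformly bounded moments.

Outside $\mathcal N_x$, some coordinate satisfies $|\sqrt{\sigma_i}-\sqrt{x_i+1}|\ge c\sqrt L$, with $c>0$ absolute. A Poisson variable, or a gamma variable of unit scale, with mean $a$ satisfies the Chernoff bound $P(|\sqrt V-\sqrt a|\ge t)\le2e^{-t^2}$. So for some $c'>0$, the event $\tau\notin\mathcal N_x$ has probability $O(e^{-2c'L})$, both under $\Gamma$ and under the joint law of $(\tau,X)$.

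By Markov's inequality we may restrict attention to $x$ such that $y\ge-L$ and $F(\mathcal N_x^c\mid x)\le e^{-c'L}$. For such $x$, the point $z$ is bounded, and $|\theta-y|\le C_1L$ on $\mathcal N_x$.

**A smooth comparison.** Suppose $y\ge0$. Let $b_i^\circ$ be defined like $b_i^F$, but from the signed density $f^\circ$. Integration by parts gives

$$b_i^\circ=\frac{E(\Gamma_i-\bar z_i)f^\circ(\Gamma)}{h\bar z_i\,Ef^\circ(\Gamma)}=\frac{E\,\partial_if^\circ(\Gamma^+)}{Ef^\circ(\Gamma)},$$

where $\Gamma^+$ has its $i$-th shape parameter increased by one. The numerator is $\partial_iu_{t_m}^2(z)+O(h)$. The denominator is

$$f^\circ(z)+h\sum_i\partial_if^\circ+\frac h2\sum_iz_i\partial_i^2f^\circ+O(h^2)=u_{t_m}^2(z)+O(hd).$$

To see the last equality in the collar, note that $\partial_if^\circ=O(d)$ and $\partial_i^2f^\circ=2A^2s_i^2+O(d)$. By (4), the second-derivative term cancels the term $-\varepsilon^2A^2$ in $f^\circ$. Outside the collar $d\asymp1$ and no cancellation is needed.

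Since $\kappa>0$, we have $u_{t_m}^2\asymp d^2$. Therefore

$$b_i^\circ=2\,\partial_i\log A+\varepsilon^{-1}s_i\frac2{y+\kappa}+O(\ell^{-2}).\tag{21}$$

If $y\ge(C_1+2)L$, then $F$ is proportional to $f^\circ d\tau$ on $\mathcal N_x$. In that case $b_i^F=b_i^\circ+O(\varepsilon^\infty)$, and (20) follows from (21) and Theorem 5(iii).

**The boundary layer.** Now let $-L\le y\le(C_1+2)L$. Put $\tau^0=\tau(\omega^0)$ and $s_i^0=s_i(\tau^0)$, and let $\zeta^0$ be the value of $\zeta$ at $\tau^0$. In normal coordinates,

$$\tau_i=\tau_i^0(1+2\varepsilon\theta s_i^0)^2,\qquad \tau_i^0/\sqrt{\bar z_i}=\sqrt{\bar z_i}+\varepsilon\zeta_i^0 .\tag{22}$$

For a large constant $C_2$, the product set

$$\mathcal W=\{|\zeta^0|\le C_2L\}\times\{|\theta|\le C_2L\}$$

contains the pre-image of $\mathcal N_x$. Put $D=1+|y|+|\zeta^0|$. On $\mathcal W$ we have $|\tau^0-z|\le C\varepsilon D$.

By (22), the log-likelihood ratio of $\tau$ to $\tau^0$ is

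$$\frac\theta\varepsilon\sum_is_i^0(z_i-\tau_i^0)-\theta^2\sum_i(z_i+\tau_i^0)(s_i^0)^2+\frac43\varepsilon\theta^3\sum_iz_i(s_i^0)^3+O(\varepsilon^2L^4).$$

The coefficient of $\theta$ is $y+O(\varepsilon D^2)$. By (4), that of $\theta^2$ is $-\frac12+O(\varepsilon D)$.

Let $\Pi$ be the probability measure on $\{|\zeta^0|\le C_2L\}\subset\partial\Omega$ proportional to the likelihood at $\tau^0$ times $dS$. Expanding also $A^2$ and $J$, we find that on $\mathcal W$ the posterior is proportional to

$$\{1+\varepsilon P+O(\varepsilon^2L^6)\}\ \Pi(d\omega^0)\,\nu_y(d\theta).\tag{23}$$

Here $\nu=\tilde\mu$ for the prior $F$, $\nu=\mu^\circ$ for $f^\circ$ (used only when $y\ge0$), and $\nu$ is Lebesgue measure for the flat prior. The function $P$ is a cubic in $\theta$ with coefficients $O(D^2)$, and $P=O(L^3)$. It is the same for $F$ and $f^\circ$.

From (22) we also get

$$\zeta_i=\zeta_i^0+n_i\theta+\varepsilon P_i,\qquad n_i=4\sqrt{\bar z_i}\,s_i(z),\tag{24}$$

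where $P_i$ is a quadratic in $\theta$ with coefficients $O(D)$.

Under the flat posterior $\zeta$ has bounded moments. So (23) and (24) imply $\int|\zeta^0|^kd\Pi\le C_k(1+|y|)^k$. In all three cases $\nu_y$ has bounded total variation, and truncating it to $|\theta|\le C_2L$ changes its moments by $O(\varepsilon^\infty)$. For $\tilde\mu$ and $y<0$, this follows by stochastic comparison with $y=0$.

Expanding the ratio that defines the posterior mean gives

$$E[\zeta_i\mid x]=\int\zeta_i^0d\Pi+n_i\int\theta\,d\nu_y+\varepsilon\,\mathcal P(\nu_y)+O(\varepsilon^2L^7).\tag{25}$$

Here $\mathcal P$ is a polynomial of degree at most two in the first four moments of $\nu_y$, with coefficients $O((1+|y|)^K)$. It is the same for $F$ and $f^\circ$. The remainder equals $O(\varepsilon L^{-3})$, which is $O(\varepsilon\ell^{-2})$ in the present range.

It remains to compare moments. Those of $\nu_y$ are polynomials in $y$ and the ratios $(\nu*\phi)^{(j)}/(\nu*\phi)$. Apply Lemma 6 to $\mu-\mu^\circ$ with the cutoff $1-\chi(\cdot/L)$ and its derivatives. With Theorem 5(iii), this shows that $\tilde\mu*\phi-g$ and its derivatives are $O(\varepsilon^\infty)$ on $[0,(C_1+2)L]$.

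Thus the moments of $\tilde\mu_y$ and $\mu_y$ differ by $O(\varepsilon^\infty)$ for $y\ge0$. This also holds for $y<0$, since the two measures agree on $[0,L]$ and their posterior tails are dominated by those at $y=0$. Finally, for $y\ge0$, the moments of $\mu_y$ and $\mu_y^\circ$ differ by $O(\ell^{-\infty})$.

For $y\le0$, subtract the flat version of (25), whose left side is zero, from the version for $F$. This gives

$$4\varepsilon\sqrt{\bar z_i}\,b_i^F=n_i\psi(y)+O(\varepsilon(1+|y|)^K),$$

which implies (20). For $y\ge0$, subtract instead the version for $f^\circ$, to get

$$4\varepsilon\sqrt{\bar z_i}\,(b_i^F-b_i^\circ)=n_i\Big\{\psi(y)-\frac2{y+\kappa}\Big\}+O(\varepsilon\ell^{-2}).$$

Together with (21), this again gives (20). ∎

*Proof of Lemma 11.* – By (11), $\int_{\mathcal R}U^2=1+O(\varepsilon^3)$, so it suffices to compute $\int_{\mathcal R}\Xi U^2$.

The functions $gW'$ and $gW'''$ decrease rapidly in both directions, and $A_0=|\nabla u|$ on $\partial\Omega$. Using normal coordinates and (10), the first term of (12) contributes

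$$-\varepsilon^2\Big\{B+\tfrac16G(0)\int gW'''\Big\}+O(\varepsilon^3).\tag{26}$$

For the second term, differentiation gives

$$U^2q(U^2)=-\tfrac18\varepsilon^{-1}\gamma A^2g\psi''+k_1g\psi^2+k_2g\psi'+k_3\varepsilon g'+k_4\varepsilon^2g,$$

where the $k_j$ are smooth in $(\tau,\varepsilon)$. With $k_j$ evaluated at $\varepsilon=0$, the same calculation gives

$$u^2q(u^2)=-\gamma A_0^2/(2s)+4k_1-2k_2+2sk_3+s^2k_4 .$$

By Theorem 5, the last four terms of the first formula converge in $L^1(\mathcal R)$, at rate $O(\varepsilon)$, to those of the second, extended by zero outside $\Omega$. The first term converges at the same rate outside the collar.

Within the collar, write

$$\int_{\{s=t\}}\gamma A^2dS=G(t_m)+(t+t_m)\,k(t,\varepsilon),$$

with $k$ smooth. The function $(y+\kappa)g\psi''-4\cdot1_{\{y>0\}}$ is integrable. Hence

$$\int_{|s|\le s_0}\varepsilon^{-1}\gamma A^2g\psi''\,d\omega=G(t_m)\{4\log(s_0/\varepsilon)+\beta_0\}+4\int_0^{s_0}k(t,0)\,dt+O(\varepsilon).$$

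On the other hand, as $t\downarrow0$,

$$\int_{t<s\le s_0}\frac{4\gamma A_0^2}{s}\,d\omega=4G(0)\log(s_0/t)+4\int_0^{s_0}k(t',0)\,dt'+o(1).$$

Comparing these with the definition of $Q$, we obtain

$$\int_{\mathcal R}U^2q(U^2)\,d\omega=Q-\tfrac12G(t_m)\log(1/\varepsilon)-\tfrac18\beta_0G(0)+O(\varepsilon).$$

Multiply by $h=4\varepsilon^2$, add (26), and use $2\log(1/\varepsilon)=\log m+\log4$. ∎

*Proof of Theorem 2.* – In Proposition 9 we have $w(\theta)\le0$. By Lemma 8, a sufficiently large constant $M$ makes the term $-M\,E\ell(Y)^{-7/2}$ absorb the error $O(\ell(\theta)^{-7/2})$. Since $\langle\ell^{-7/2}\rangle=O(\varepsilon^3)$, for all $\tau\in\bar T$ we get

$$m\{R(\delta,m\tau)-p\}\le-\lambda(t_m)+\langle\Xi\rangle+\eta\{\langle f_*\rangle-f_*(\tau)\}+C(\varepsilon^3+\eta^2).\tag{27}$$

Taking $\eta=0$ bounds $\rho(mT)$ from above.

Next take $M=\eta=0$ and integrate Proposition 9 against $F$. By (15),

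$$m\{r(\delta,F)-p\}=-\lambda(t_m)+\langle\Xi\rangle+O(\varepsilon^3).$$

Proposition 10 turns this into the matching lower bound, so

$$m\{\rho(mT)-p\}=-\lambda(t_m)+\langle\Xi\rangle+O(\varepsilon^3).\tag{28}$$

Lemma 11 now gives (i), and (27) gives (ii).

For (iii), we may assume that $f_*$ has compact support. Integrate (27) against $F_m$, and use $r(\delta,F_m)\ge\rho(mT)$ together with (28). This yields

$$\eta\Big\{\int f_*\,dF_m-\langle f_*\rangle\Big\}\le C(\varepsilon^3+\eta^2).$$

Choose $\eta=\pm\varepsilon^{3/2}$ and apply (11). ∎

*Proof of Theorem 4.* – After rescaling, we observe $Z=\omega+\varepsilon N$, with $N$ standard normal in $\mathbb R^{2p}$ and loss $\varepsilon^{-2}|\cdot|^2$. We repeat the preceding argument with three changes.

First, use the estimator $Z+\varepsilon^2V(Z)$, where $V=(2b_i\omega_i)_i$ is cut off smoothly in $-s_0\le s\le-s_0/2$. Stein's identity gives $m(R-2p)=E\{\frac12\operatorname{div}V+\frac14|V|^2\}$. By (3), on $\{s\ge-s_0/2\}$ the integrand is exactly the first sum in (18). The term $hq(U^2)$ therefore does not arise.

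Second, with $\nabla^2s$ denoting the Hessian,

$$Y=\theta+\nabla s\cdot N+\tfrac\varepsilon2N^{\mathsf T}\nabla^2s\,N+O(\varepsilon^2|N|^3),$$

and $\nabla^2s\,\nabla s=0$ in the collar. So Lemma 8 holds with $\alpha$ replaced by $\Delta s/2$ and $\gamma$ by $0$. Proposition 9 then holds with $\Xi=\frac12\varepsilon^{-1}\Delta s\,W'$. By (10),

$$\langle\Xi\rangle=-\tfrac12\varepsilon^2\int_{\partial\Omega}\Delta s\,|\nabla u|^2dS+O(\varepsilon^3).$$

Third, use the same prior on $\bar\Omega$ and put $\zeta=(\omega-Z)/\varepsilon$. The right side of (19) becomes $\frac h4E_F|V-V^F|^2$, where $V^F=\varepsilon^{-1}E_F[\zeta\mid Z]$. Under the flat posterior $\zeta$ is standard normal. The denominator in the smooth comparison is now

$$f^\circ+\tfrac12\varepsilon^2\Delta f^\circ+O(\varepsilon^4)=u_{t_m}^2+O(hd).$$

Along a normal, the log-likelihood ratio is exactly $-\theta\,\zeta^0\!\cdot\nabla s(\omega^0)-\theta^2/2$, and $\zeta=\zeta^0+\theta\nabla s(\omega^0)$. These identities give (23) and (24), with $\nabla s(Z)$ in place of $(n_i)$. The rest of the proof of Proposition 10 applies and gives $V^F-\nabla\Lambda\preceq\ell^{-2}$ off a negligible set.

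Thus (28) holds with $\rho_N(m)-2p$ in place of $\rho(mT)-p$ and with the new $\Xi$. This is the stated expansion. ∎

## REFERENCES

L. Barletta and A. Dytso, Fisher Information and Support Complexity of Gaussian Mixtures, arXiv:2610.21726, 2026.

P. E. Berkhin and B. Ya. Levit, Second-Order Asymptotically Minimax Estimates for the Mean of a Normal Population, *Problemy Peredachi Informatsii*, Vol. **16**, 3, 1980, pp. 60-79.

P. J. Bickel, Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted, *Ann. Statist.*, Vol. **9**, 1981, pp. 1301-1309.

N. Brosse and A. S. Dalalyan, Boundary-Layer Asymptotics for Gaussian-Smoothed Singular Measures, arXiv:2607.04514, 2026.

*Capacity, Optimal Inputs, and Support Transitions for the Peak-Constrained Discrete-Time Poisson Channel*, arXiv:2612.15358, 2026.

G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier-Stokes Equations: Steady-State Problems*, 2nd ed., Springer, New York, 2011.

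E. Gourdin, B. Jaumard and B. MacGibbon, Global Optimization Decomposition Methods for Bounded Parameter Minimax Risk Evaluation, *SIAM J. Sci. Comput.*, Vol. **15**, 1994, pp. 16-35.

D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*, Cambridge University Press, 2005.

P. J. Huber, *Robust Statistics*, Wiley, New York, 1981.

H. M. Hudson, A Natural Identity for Exponential Families with Applications in Multiparameter Estimation, *Ann. Statist.*, Vol. **6**, 1978, pp. 473-484.

I. M. Johnstone and K. B. MacGibbon, Minimax Estimation of a Constrained Poisson Vector, *Ann. Statist.*, Vol. **20**, 1992, pp. 807-831.

I. M. Johnstone and K. B. MacGibbon, Asymptotically Minimax Estimation of a Constrained Poisson Vector via Polydisc Transforms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **29**, 1993, pp. 289-319.

A. Korányi and K. B. MacGibbon, Asymptotically Minimax Estimation of Order-Constrained Parameters and Eigenfunctions of the Laplacian on the Ball, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **38**, 2002, pp. 193-206.

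B. Ya. Levit, On Asymptotic Minimax Estimates of the Second Order, *Theor. Prob. Appl.*, Vol. **25**, 1980, pp. 552-568.

B. Ya. Levit, Minimax Estimation and Positive Solutions of Elliptic Equations, *Theor. Prob. Appl.*, Vol. **27**, 1982, pp. 563-586.

B. MacGibbon, Minimax Estimation over Hyperrectangles with Implications in the Poisson Case, *IMS Collections*, Vol. **6**, 2010, pp. 32-42.

J. L. Montiel Olea and E. Zubova, Approximate Minimax Estimation of a Bounded Normal Mean via Stochastic Mirror Ascent, arXiv:2607.05350, 2026.

H. Whitney, Differentiable Even Functions, *Duke Math. J.*, Vol. **10**, 1943, pp. 159-160.
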